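# The Limits of Determining Causal Directions from Independent Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

When causal modules change independently across domains, the changes can reveal causal directions. Zhang et al. (2015) turned this idea into a method and conjectured that it survives weak confounding. We determine the worst-case limits of the idea for $d$ categorical variables with a common number of values, observed in independently drawn domains. We assume bounded in-degree, conditional probabilities bounded away from zero, and edge transition matrices that are on average bounded away from singularity. Every module changes with standard deviation at least $\sigma$, where $\sigma$ is small.

First, recovering the causal graph requires $\Theta(\sigma^{-2})$ observations per domain. Second, it requires $e^{\Theta(\sigma^{-2})}\log d$ domains. Third, the largest tolerable amount of confounding between modules, in total variation, is $e^{-\Theta(\sigma^{-2})}$. Each lower bound holds for all methods, whatever the other two quantities are. One estimator attains all three without a faithfulness or genericity assumption. We also show that the original direction score can be misled by arbitrarily weak confounding at a fixed $\sigma$.

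## 1 Introduction

Data collected at different sites or in different periods rarely follow one distribution, and this can help causal discovery. If $X$ causes $Y$, it is plausible that $P(X)$ and $P(Y\mid X)$ vary independently. The reverse factors $P(Y)$ and $P(X\mid Y)$ mix the two sources of variation, so they should be dependent.

Zhang, Huang, Zhang, Schölkopf and Glymour [1] used this asymmetry to orient edges whose endpoints both have changing modules. They assumed that the reverse factors are dependent, and measured the dependence with a score $\Delta$. They conjectured that the resulting rule remains correct under a confounder that is not too strong, and left its justification open.

This raises three questions about any method built on the same principle:

- How many observations must be made before the modules change again?
- How many changes must be seen?
- How weak must a confounder be?

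We answer them for categorical variables under the assumptions of Section 2.2, which include bounded in-degree, positivity and full-rank edges. For small changes of size $\sigma$, the answers are $\Theta(\sigma^{-2})$, $e^{\Theta(\sigma^{-2})}\log d$ and $e^{-\Theta(\sigma^{-2})}$ (Theorem 3). In this class independent changes always determine the graph, but the evidence they provide can be exponentially faint.

Section 2 reviews earlier work and defines the problem. Section 3 constructs the hard examples, and Section 4 proves that they are the worst possible up to constants. Section 5 examines the score $\Delta$.

## 2 Problem Definition and Related Work

### 2.1 Causal Direction from Changing Modules

The approach of [1] was developed into CD-NOD [2] and studied for linear systems in [3]. Guo et al. [4] formalized independent changes through exchangeability, which is the sampling model used here. They identify the graph from two observations per domain, provided that the exchangeable process is faithful. Reizinger et al. [5] treat pairs in which only one module varies. These results do not give guarantees that are uniform over all changes of a given size. For fixed causal models, the gap between identifiability and uniform guarantees is well known [9, 10].

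Other work bounds the number of domains or samples by restricting what may change. Examples are sparse shifts [6] and invariant mechanisms with changing noise [7, 8]. Here every entry of every module may change in every domain.

The closest mathematical work concerns priors for Bayesian networks. Suitable Dirichlet laws make the modules independent in several graphs at once [11, 12]. Geiger and Heckerman [13] proved a converse for two-way tables, assuming everywhere positive densities and independence of all rows of the modules. Our lower bounds start from these Dirichlet laws. They use truncation and moment matching by Gauss quadrature, a standard device for mixtures (see, e.g., [15]).

Most of our work lies in the upper bound, which must handle arbitrary laws, finitely many observations and approximate independence. It reasons about predictive probabilities, in the spirit of Johnson's characterization of the Dirichlet law [14]. It ends with a comparison argument modelled on the maximum principle for elliptic equations.

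### 2.2 Assumptions

Let $V_1,\dots,V_d$ each take $k\ge2$ values. All graphs are DAGs with in-degree at most $q$, where $q\ge1$. In domain $C$ the distribution factorizes according to the causal graph $G$:

$$P_C(v)=\prod_{i=1}^d\Theta_i(v_i\mid v_{PA^i}).$$

The stochastic matrix $\Theta_i=\Theta_i(C)$ is the *causal module* of $V_i$. A *model* is a law $\Lambda$ for $P_C$. Each of $M$ domains draws $P_C$ independently from $\Lambda$ and supplies $L$ independent observations from it. We write $\Lambda^{[L]}$ for the law of the data from one domain, and $\Lambda^{[L]}_S$ for its restriction to a set $S$ of variables. Total variation distance is denoted by $\mathrm{TV}$.

For an edge $V_j\to V_i$, fixing the other parents of $V_i$ leaves a $k\times k$ submatrix of $\Theta_i$. We call it an *edge matrix*. Fix $\delta,\gamma\in(0,1)$. For $0<\sigma\le1/2$, let $\mathcal M_\sigma(G)$ consist of the models with the following properties.

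- **(A1) Independent changes.** The modules $\Theta_1,\dots,\Theta_d$ are mutually independent.
- **(A2) Positivity.** Every entry of every module is at least $\delta$ almost surely.
- **(A3) Edge strength.** Every edge matrix $J$ satisfies $\mathbb E|\det J|\ge\gamma$.
- **(A4) Size of changes.** Every module has an entry with variance at least $\sigma^2$.

For binary variables, $\det J$ is, up to sign, the difference that the parent makes to the probability of the child. An edge may vanish in some domains, effects along different paths may cancel, and the rows of one module may be dependent.

A model is *$\varepsilon$-confounded for $G$* if it is supported on distributions Markov to $G$ and lies within total variation $\varepsilon$ of a member of $\mathcal M_\sigma(G)$. For example, a confounder $g(C)$ of the kind allowed in [1] may be inactive with probability $1-\varepsilon$ and otherwise set all modules jointly.

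## 3 Changes That Conceal the Causal Direction

The difficulty arises in every nontrivial Markov equivalence class.

**Theorem 1.** *Let $G\ne G'$ be Markov equivalent, and let $P_0$ be Markov to them. Suppose that in both graphs the modules of $P_0$ have entries greater than $\delta$ and edge determinants greater than $\gamma$ in absolute value. There are $c,\sigma_0>0$, depending on these data, such that the following hold for $\sigma\le\sigma_0$.*

*(a) There are finitely supported $\Lambda\in\mathcal M_\sigma(G)$ and $\Lambda'\in\mathcal M_\sigma(G')$ with $\Lambda^{[L]}=\Lambda'^{[L]}$ for all $L\le c/\sigma^2$.*

*(b) There are $\Lambda\in\mathcal M_\sigma(G)$, $\Lambda'\in\mathcal M_\sigma(G')$ and a law $\Xi$ on distributions Markov to $G$ such that*

$$\Lambda'=(1-\varepsilon)\Lambda+\varepsilon\,\Xi,\qquad \varepsilon\le e^{-c/\sigma^2}.$$

**Proof.** Let the rows of the $G$-modules be independent. Give the row of $\Theta_i$ at parent value $w$ the Dirichlet law with parameters $\lambda P_0(V_i=\cdot,PA^i=w)$. Call the resulting model $\Pi$.

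By likelihood equivalence of the BDe score [12], this construction gives every finite sequence of observations the same probability for $G$ as for $G'$. These probabilities are all the moments of the bounded vector $P_C$. Hence the construction for $G'$ yields the same law $\Pi$, and $\Pi$ satisfies (A1) for both graphs. It violates (A2), which we repair in two ways.

In either graph, each module entry has a Beta law. Its mean is the corresponding entry for $P_0$, and its parameter sum $\omega$ is a fixed multiple of $\lambda$. Take $\lambda=c_0/\sigma^2$, with $c_0$ so small that every entry has variance at least $2\sigma^2$ for small $\sigma$.

Let $\mathcal B'$ be the set of distributions whose $G'$-modules are entrywise within a fixed small distance of those of $P_0$. Define $\mathcal B$ likewise for $G$. By continuity, we can choose the two distances so that $\mathcal B\subset\mathcal B'$ and the bounds on entries and determinants hold throughout $\mathcal B'$, in both graphs.

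*Part (b).* A Beta variable with parameter sum $\omega$ deviates from its mean by more than $t$ with probability at most $2e^{-2(\omega+1)t^2}$ [17]. Thus $\Pi(\mathcal B^c)\le e^{-c/\sigma^2}$ for small $\sigma$.

Put $\Lambda=\Pi(\cdot\mid\mathcal B)$ and $\Lambda'=\Pi(\cdot\mid\mathcal B')$. Each conditioning constrains the modules of its own graph separately, so (A1) is preserved. Conditions (A2) and (A3) hold by construction. Variances change by $O(e^{-c/\sigma^2})$, so (A4) holds. The stated decomposition follows with $\varepsilon=1-\Pi(\mathcal B)/\Pi(\mathcal B')\le\Pi(\mathcal B^c)$.

*Part (a).* Write each Dirichlet row as $(\zeta_1,(1-\zeta_1)\zeta_2,\dots)$, with independent Beta variables. Each such $\zeta$ has a fixed mean $a$ and a parameter sum $\omega$ proportional to $\lambda$. Replacing all of them by their means gives $P_0$.

Replace instead the law of each $\zeta$ by its $m$-point Gauss quadrature. This is a probability law with the same moments up to order $2m-1$ [16]. We claim that each of its atoms $x$ satisfies

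$$|x-a|\le\sqrt{m(m+\omega)}/\omega. \tag{1}$$

Let $f$ be the polynomial of degree $m-1$ that is one at $x$ and zero at the other atoms. Exactness of the quadrature and integration by parts give

$$\omega(x-a)\,\mathbb Ef^2=\omega\,\mathbb E[(\zeta-a)f^2]=2\,\mathbb E[\zeta(1-\zeta)ff'].$$

The orthonormal Jacobi polynomials diagonalize the form $\mathbb E[\zeta(1-\zeta)f'^2]$, with eigenvalue $j(j+\omega-1)$ in degree $j$ [16]. For our $f$ this form is therefore at most $m(m+\omega)\mathbb Ef^2$. Cauchy–Schwarz and $\zeta(1-\zeta)\le1/4$ now prove (1).

Take $m=\lfloor c_1\lambda\rfloor$ with $c_1$ small, and make the replacement separately for $G$ and $G'$. By (1), the resulting models are supported in $\mathcal B$ and $\mathcal B'$. Their modules are independent. The variances of the entries are unchanged because $m\ge2$ for small $\sigma$.

The probability of a sequence of $L$ observations has degree at most $L$ in each $\zeta$. Both models therefore have data law $\Pi^{[L]}$ when $L\le2m-1$. ∎

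A suitable $P_0$ exists for every equivalence class once $\delta$ and $\gamma$ are small. Indeed, the edge determinants are rational functions on the common set of positive Markov distributions, so it is enough that none vanishes identically. To see this for a given graph, let each non-root variable copy a uniformly chosen parent with probability $1/2$ and be uniform otherwise. For two variables with a uniform root, this distribution is symmetric and meets the hypotheses whenever $\delta<1/(2k)$ and $\gamma<2^{1-k}$.

## 4 A Matching Guarantee without Faithfulness

### 4.1 Inference of the Direction between Two Variables

We show that independence in both directions forces a certain posterior variance to depend only on the number of observations. Positivity makes this impossible beyond order $\sigma^{-2}$ observations.

Let $\mu$ be the law of a random probability vector $r\in\mathbb R^k$ with all $r_i\ge\beta>0$. For $\rho\in[0,\infty)^k$, call $|\rho|=\sum_i\rho_i$ the *level* of $\rho$. Let $\mu_\rho$ have density proportional to $r^\rho=\prod_i r_i^{\rho_i}$ with respect to $\mu$. For integer $\rho$, this is the posterior after observing the counts $\rho$. Denote its mean and covariance by $p(\rho)$ and $\Sigma(\rho)$, and set

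$$v_i(\rho)=\frac{\Sigma_{ii}(\rho)}{p_i(\rho)},\qquad \tau(\rho)=\sum_i v_i(\rho)\le k.$$

If $\|\rho-\rho'\|_1\le b$, the density of $\mu_{\rho'}$ with respect to $\mu_\rho$ lies in $[\beta^b,\beta^{-b}]$. Hence, for every bounded $f$,

$$\beta^b\operatorname{Var}_\rho f\le\operatorname{Var}_{\rho'}f\le\beta^{-b}\operatorname{Var}_\rho f. \tag{2}$$

**Lemma 1.** *There is $K_1=K_1(k,\beta)$ with the following property. If $\tau(0)>0$ and $L\ge K_1/\tau(0)$ is an integer, then some nonnegative integer vectors $\rho,\rho'$ with $|\rho|=|\rho'|\le L$ satisfy $|\tau(\rho)-\tau(\rho')|>L^{-3}$.*

We prove this in Section 4.2, after deriving its consequence. For a positive $k\times\ell$ probability table $P$ with $k\le\ell$, let $r$ and $s$ be the row and column sums. Write the two factorizations as

$$P_{ij}=r_iB_{ij}=A_{ij}s_j.$$

**Lemma 2.** *Let $\Lambda,\Lambda'$ be laws of $k\times\ell$ probability tables with all entries at least $\beta$. Suppose that:*

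- *under $\Lambda$, $r$ and $B$ are independent, and some $r_i$ has variance at least $\sigma^2$;*
- *under $\Lambda'$, $s$ and $A$ are independent, and $\mathbb E'\det(PP^\top)\ge\beta$.*

*There is $K_2=K_2(k,\ell,\beta)$ such that $\mathrm{TV}(\Lambda^{[L]},\Lambda'^{[L]})>\beta^LL^{-5}$ for every integer $L\ge K_2/\sigma^2$.*

**Proof.** Suppose not. Implied constants depend only on $k,\ell,\beta$, and $L$ is as large as we wish if $K_2$ is large.

For a count table $N$ of total at most $L$, put $P^N=\prod P_{ij}^{N_{ij}}$. The numbers $\mathbb EP^N$ and $\mathbb E'P^N$ are probabilities of the same sequence of observations, and both are at least $\beta^L$. Their ratio is therefore $1+O(L^{-5})$. This has two consequences:

- After at most $L-2$ observations, the first and second posterior moments of $P$ under the two laws differ by $O(L^{-5})$.
- Since $\det(PP^\top)$ is a polynomial of degree $2k$, we have $\mathbb E\det(BB^\top)\ge\mathbb E\det(PP^\top)\ge\beta/2$.

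*Step 1: one covariance computed in two ways.* Let $N$ have total at most $L-2$, row sums $\rho$ and column sums $\kappa$. Let $\mu$ be the law of $r$ under $\Lambda$.

Since $P^N=r^\rho B^N$, the factors $r$ and $B$ remain independent under the $\Lambda$-posterior, and $r$ has law $\mu_\rho$. Write $\bar B$ and $\pi=\operatorname{diag}(p)\bar B$ for the posterior means of $B$ and $P$. From $s=B^\top r$ we get

$$\operatorname{Cov}(r,s\mid N)=\Sigma(\rho)\bar B=T(\rho)\pi,\qquad T(\rho):=\Sigma(\rho)\operatorname{diag}(p(\rho))^{-1}.$$

Note that $\operatorname{tr}T(\rho)=\tau(\rho)$.

Under $\Lambda'$, the posterior of $s$ depends only on $\kappa$. Let $\Sigma'$ be its covariance and $D$ the diagonal matrix of its means. The same calculation in the other direction, together with the closeness of the posterior moments, gives

$$T(\rho)\pi=\pi D^{-1}\Sigma'+O(L^{-5}).$$

Now take two tables $N_1,N_2$ with the same column sums and with row sums $\rho^{(1)},\rho^{(2)}$. Put $H=\pi_1D^{-1}\pi_2^\top$. Both $T(\rho^{(1)})H$ and $HT(\rho^{(2)})^\top$ equal $\pi_1D^{-1}\Sigma'D^{-1}\pi_2^\top+O(L^{-5})$. If $\det H$ is bounded away from zero, multiplying by $H^{-1}$ and taking traces yields

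$$\tau(\rho^{(1)})=\tau(\rho^{(2)})+O(L^{-5}). \tag{3}$$

*Step 2: choosing the tables.* Let $n_0$ be a large integer constant. Fix indices $i,j$ and an integer vector $\rho$ with all coordinates at least $n_0$ and $|\rho|\le L-3$.

Generate $N$ by drawing $B$ from $\Lambda$ and then sampling $\rho_l$ times from row $l$, for each $l$. Put $\phi=\mathbb E[\|B-\bar B\|_F^2\mid N]$. The posterior mean has no larger mean squared error than the empirical row frequencies, so $\mathbb E\phi\le k/n_0$.

Form $N_1$ and $N_2$ by adding one count to $N$ in cell $(i,1)$ and cell $(j,1)$, respectively. They have the same column sums. Each added count reweights the posterior by a density at most $1/\beta$, so the posterior means $\bar B_1,\bar B_2$ are within $O(\sqrt\phi)$ of $\bar B$.

The determinant is Lipschitz on bounded sets, and $I\preceq D^{-1}\preceq\beta^{-1}I$. Therefore

$$\det(\bar B_1D^{-1}\bar B_2^\top)\ge\det(\bar B\bar B^\top)-O(\sqrt\phi)\ge\mathbb E[\det(BB^\top)\mid N]-O(\sqrt\phi).$$

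The right side has mean at least $\beta/2-O(n_0^{-1/2})\ge\beta/4$. For some $N$ we thus have $\det H\ge\beta^{2k+1}/4$. Then (3) gives $\tau(\rho+e_i)=\tau(\rho+e_j)+O(L^{-5})$.

*Step 3: conclusion.* Any two integer vectors of the same level, at most $L-2$, with all coordinates at least $n_0$ are joined by at most $L$ such moves. Their values of $\tau$ differ by $O(L^{-4})$, which is at most $L^{-3}$.

Apply Lemma 1 to the law $\mu_{(n_0,\dots,n_0)}$, with $L-2-kn_0$ in place of $L$. By (2), its initial value of $\tau$ is at least $\beta^{kn_0}\sigma^2$. For large $K_2$ this is a contradiction. ∎

### 4.2 Posterior Variance Must Depend on the Data

**Proof of Lemma 1.** Suppose that $\tau$ varies by at most $L^{-3}$ over the integer vectors of each level up to $L$. Constants depend only on $k$ and $\beta$. Since $\tau(0)\le k$, a large $K_1$ makes $L$ large.

Let $\nu$ be the counts of $n$ observations drawn from $r\sim\mu$, and put $\tau_n=\mathbb E\tau(\nu)$. Every integer vector of level $n\le L$ then satisfies $|\tau(\rho)-\tau_n|\le L^{-3}$. Define

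$$\xi_i=\log r_i,\qquad F(\rho)=\log\int r^\rho\,d\mu,\qquad Q(\rho)=\sum_i e^{\partial_iF(\rho)}\,\partial_{ii}F(\rho).$$

The function $F$ is smooth, with $\partial_iF=\mathbb E_\rho\xi_i\in[\log\beta,0]$ and $\nabla^2F=\operatorname{Cov}_\rho(\xi)$.

*Step 1: $F$ approximately solves an elliptic equation.* Comparison with the empirical frequencies gives

$$\tau_n\le\beta^{-1}\mathbb E\|r-\nu/n\|_2^2\le\frac1{\beta n}.$$

Every real $\rho\ge0$ is within $\ell_1$-distance $k$ of a nonnegative integer vector of level $\lfloor|\rho|\rfloor$. By (2), and because the logarithm is Lipschitz on $[\beta,1]$,

$$\Sigma(\rho)=O(1/|\rho|),\qquad\nabla^2F(\rho)=O(1/|\rho|)\qquad(1\le|\rho|\le L). \tag{4}$$

Let $n=|\rho|\in[1,L/2]$. By (4),

$$\log\mathbb E_\rho e^{\sqrt n(\xi_i-\mathbb E_\rho\xi_i)}=F(\rho+\sqrt n\,e_i)-F(\rho)-\sqrt n\,\partial_iF(\rho)=O(1).$$

Jensen's inequality gives $p_i\ge e^{\mathbb E_\rho\xi_i}$, so $(r_i-p_i)_+\le(\xi_i-\mathbb E_\rho\xi_i)_+$. Also $\|r-p\|_1=2\sum_i(r_i-p_i)_+$. It follows that

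$$\mathbb E_\rho\|r-p\|_1^3=O(n^{-3/2}). \tag{5}$$

We have $\partial_j\Sigma_{ii}=\operatorname{Cov}_\rho((r_i-p_i)^2,\xi_j)$ and $\partial_jp_i=\operatorname{Cov}_\rho(r_i,\xi_j)$. Hence (4) and (5) imply

$$\nabla v_i(\rho)=O(n^{-3/2}). \tag{6}$$

Expand $\xi_i=\log p_i+(r_i-p_i)/p_i+O((r_i-p_i)^2)$. This gives $\partial_iF=\log p_i+O(1/n)$ and $\partial_{ii}F=\Sigma_{ii}/p_i^2+O(n^{-3/2})$. Thus $Q=\tau+O(n^{-3/2})$. Moving to a nearby integer vector by (6), we obtain

$$Q(\rho)=\tau_{\lfloor|\rho|\rfloor}+O(|\rho|^{-3/2})\qquad(1\le|\rho|\le L/2). \tag{7}$$

*Step 2: the right side of (7) decreases at a definite rate.* We have $p_i(\rho+e_j)=p_i+\Sigma_{ij}/p_j$, where quantities without arguments are evaluated at $\rho$. The law of total variance therefore reads

$$\Sigma_{ii}=\sum_jp_j\,v_i(\rho+e_j)\Big(p_i+\frac{\Sigma_{ij}}{p_j}\Big)+\sum_j\frac{\Sigma_{ij}^2}{p_j}.$$

Dividing by $p_i$ and summing over $i$ gives

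$$\tau(\rho)-\sum_jp_j\,\tau(\rho+e_j)=\sum_{i,j}\frac{\Sigma_{ij}^2}{p_ip_j}+\sum_{i,j}\frac{\Sigma_{ij}}{p_i}\,v_i(\rho+e_j). \tag{8}$$

Averaged over $\rho=\nu$, the left side becomes $\tau_n-\tau_{n+1}$.

By (2) and $\beta\le p_i\le1$, we have $\beta^2v_i(\rho)\le v_i(\rho+e_j)\le\beta^{-2}v_i(\rho)$. Since $|\Sigma_{ij}|\le\tau(\rho)$, the right side of (8) is $O(\tau(\rho)^2)$. Also $\tau_{n+1}\ge\beta^2\tau_n$. As long as $\tau_n\ge L^{-3}$, these facts give $1/\tau_{n+1}\le1/\tau_n+K$ for a constant $K$. Because $1/\tau_0+KL\le L^3$, induction yields

$$\tau_n\ge\frac1{1/\tau_0+Kn}\qquad(n\le L).$$

So $\tau(\rho)$ is at least a constant times $1/n$ at integer vectors of level $n$, for $1/\tau_0\le n\le L/2-1$. The diagonal terms of the first sum in (8) add up to at least $\tau(\rho)^2/k$.

In the second sum we may subtract $v_i(\rho)$ from $v_i(\rho+e_j)$, because $\sum_j\Sigma_{ij}=0$. By (4) and (6), that sum is $O(n^{-5/2})$. Hence there are constants $c_*,K_3>0$ such that

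$$\tau_n-\tau_{n+1}\ge c_*/n^2\qquad(K_3/\tau_0\le n\le L/2-1). \tag{9}$$

*Step 3: a minimum principle.* Put $u=\partial_1F$ and

$$u_*(n)=\min\{u(\rho):\rho\ge0,\ |\rho|\le n\}.$$

We claim that there are constants $\eta,K_4>0$ such that, for integers $n$,

$$u_*(3n)\le u_*(n)-\eta/2\qquad(K_4/\tau_0\le n\le L/6). \tag{10}$$

We first find a near-minimizer far from the boundary of the orthant. Let $\rho^*$ attain $u_*(n)$. Draw $r$ from $\mu_{\rho^*}$, and let $\nu'$ be the counts of $n$ observations from $r$. Then $\mathbb Eu(\rho^*+\nu')=u(\rho^*)$, since $u$ is a posterior mean.

By Chebyshev's inequality, all coordinates of $\nu'$ are at least $R:=\beta n/2$ with probability $1-O(1/n)$. As $u$ is bounded, there is a point $\rho^0$ with

$$\min_i\rho^0_i\ge R,\qquad n\le|\rho^0|\le2n,\qquad u(\rho^0)\le u_*(n)+O(1/n).$$

The closed Euclidean ball of radius $R$ around $\rho^0$ lies in the orthant. Since $\beta\le1/k$, its points have levels in $[n/2,5n/2]$. Let $h=\lceil n^{3/4}\rceil\le n/2$ and

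$$U(\rho)=\frac{F(\rho+he_1)-F(\rho)}h.$$

This is an average of $u$ along a segment. Thus $U\ge u_*(3n)$ on the ball, and $U(\rho^0)\le u_*(n)+O(n^{-1/4})$ by (4).

Minimize $U(\rho)+\eta\|\rho-\rho^0\|_2^2/R^2$ over the ball, and suppose that the minimum is attained at an interior point $\rho$. There $|\partial_iU|\le2\eta/R$ and $\partial_{ii}U\ge-2\eta/R^2$ for every $i$. On $(-\infty,0]$ the exponential is at most one and is 1-Lipschitz, and $\partial_{ii}F\ge0$. Therefore

$$Q(\rho+he_1)-Q(\rho)\ge-\frac{2\eta h}R\operatorname{tr}\nabla^2F(\rho)-\frac{2k\eta h}{R^2}\ge-K_5\,\eta\,\frac h{n^2},$$

where $K_5$ does not depend on $\eta$. On the other hand, (7) and (9) give

$$Q(\rho+he_1)-Q(\rho)\le-\frac{c_*h}{9n^2}+O(n^{-3/2}).$$

Choose $\eta=c_*/(18K_5)$. Since $h/n^2\ge n^{-5/4}$, the two bounds are incompatible when $K_4$ is large.

The minimum is thus attained on the boundary of the ball. Comparing its value with the value at $\rho^0$ gives $u_*(3n)+\eta\le u_*(n)+O(n^{-1/4})$, which proves (10).

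Finally, $u_*$ takes values in $[\log\beta,0]$. So (10) cannot be applied more than $2\eta^{-1}\log(1/\beta)$ times in succession. Starting from $n=\lceil K_4/\tau_0\rceil$, a sufficiently large $K_1$ allows more applications than that. This contradiction proves the lemma. ∎

### 4.3 More than Two Variables

Any two distinct graphs disagree on a small set of variables, so the constants need not depend on $d$.

**Theorem 2.** *There are $K_6,K_7$, depending only on $k,q,\delta,\gamma$, with the following property. Put $L_0=\lceil K_6/\sigma^2\rceil$ and $\varepsilon_0=e^{-K_7/\sigma^2}$. For any DAGs $G\ne G'$ and any $\Lambda\in\mathcal M_\sigma(G)$, $\Lambda'\in\mathcal M_\sigma(G')$, some set $S$ of at most $2q+1$ variables satisfies*

$$\mathrm{TV}\big(\Lambda_S^{[L_0]},\Lambda_S'^{[L_0]}\big)\ge\varepsilon_0.$$

**Proof.** Let $Z$ be a maximal set of variables such that each member has the same parents in both graphs, all lying in $Z$. Since $G\ne G'$, some variable lies outside $Z$. Let $X$ be the first such variable in a topological order of $G$. Write $PA$ and $PA'$ for its parent sets in the two graphs.

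Then $PA\subset Z$, and $PA'\ne PA$ by maximality. No member of $Z$ descends from $X$ in either graph. Put

$$W=(PA\cup PA')\cap Z,\qquad Y=PA'\setminus Z,\qquad S=\{X\}\cup W\cup Y,$$

and let $\beta=\delta^{4qk}\gamma^2$. By (A2), any assignment to $j$ variables has probability at least $\delta^j$ in every domain. We distinguish two cases.

*Case 1: $Y$ is empty.* Some $V_j\in W$ is a parent of $X$ in exactly one graph. Fix a value $w$ of the rest of $W$, and consider the $k\times k$ table $P_C(V_j=\cdot,X=\cdot,w)$.

In one model this table has rank one. In the other, (A3) shows that its squared determinant has mean at least $\beta$. That mean is a signed sum of $(k!)^2$ probabilities of events concerning $2k$ observations. The total variation distance is therefore at least $\beta/(k!)^2$ once $L_0\ge2k$.

*Case 2: $Y$ is nonempty.* Regard $Y$ as one variable with $\ell$ values, where $k\le\ell\le k^q$. Choose a value $w$ of $W$ that selects a row of the $G$-module of $X$ containing an entry of variance at least $\sigma^2$. The table $P=P_C(X,Y\mid W=w)$ has entries at least $\beta$.

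Condition on the event that $W=w$ in all $L_0$ observations. This reweights each model by $P_C(W=w)^{L_0}$, and the observations of $(X,Y)$ are then independent draws from $P$. We check the hypotheses of Lemma 2 for the reweighted laws.

- Under $\Lambda$, the margin $r$ is the chosen row of the module of $X$. Both $P_C(Y\mid X,W=w)$ and $P_C(W=w)$ are functions of the other modules. So $r$ and $B$ remain independent, and the law of $r$ is unchanged.
- Under $\Lambda'$, the set $W\cup Y$ contains $PA'$ and no descendant of $X$. So $A$ is determined by the module of $X$, whereas $P_C(Y,W)$ is a function of the other modules. Hence $s$ and $A$ remain independent, and the law of $A$ is unchanged.

Varying one coordinate of $Y$ selects $k$ columns of $A$ that form the transpose of an edge matrix $J$ of $G'$. The Cauchy–Binet formula gives $\det(PP^\top)\ge\delta^{4qk}(\det J)^2$, which has mean at least $\beta$.

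For large $K_6$, Lemma 2 shows that the conditional data laws are more than $\beta^{L_0}L_0^{-5}$ apart. The conditioning event has probability at least $\delta^{2qL_0}$ in both models. The unconditional distance is thus at least $\frac12\delta^{2qL_0}\beta^{L_0}L_0^{-5}$.

In both cases the distance is at least $e^{-K_7/\sigma^2}$ for a suitable $K_7$. ∎

None of (A2)–(A4) can simply be dropped. Without (A2), the law $\Pi$ of Section 3 fits two graphs, and without (A4) a fixed distribution does. For (A3), let $X$ and $Y$ each consist of two bits. Give the first bits a fixed, positive, dependent distribution, and let the second bits be independent coins whose biases change independently. The modules then change independently in both directions.

### 4.4 Recovering the Causal Graph

Theorem 2 justifies the following minimum-distance procedure. We make no claim about its running time.

> **Algorithm 1: Recovery of the Causal Graph**
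>
> 1. Keep the first $L_0$ observations from each domain.
> 2. For every set $S$ of at most $2q+1$ variables, compute the empirical law, across domains, of these data restricted to $S$.
> 3. Return a graph $G$ for which some $\Lambda\in\mathcal M_\sigma(G)$ has every $\Lambda_S^{[L_0]}$ within total variation $\varepsilon_0/4$ of the empirical law. If there is none, return any graph.

Call $(L,M,\varepsilon)$ *sufficient* if some estimator returns $G$ with probability at least $0.9$, for every $G$ and every $\varepsilon$-confounded model for $G$.

**Theorem 3.** *Fix $k\ge2$, $q\ge1$, $0<\delta<1/(2k)$ and $0<\gamma<2^{1-k}$. There are $c,K,\sigma_0>0$ such that the following hold for all $d\ge2$ and $\sigma\le\sigma_0$.*

*(a) The triple $(L,M,\varepsilon)$ is sufficient if*

$$L\ge K/\sigma^2,\qquad M\ge e^{K/\sigma^2}\log d\qquad\text{and}\qquad\varepsilon\le e^{-K/\sigma^2}.$$

*(b) It is not sufficient if*

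$$L\le c/\sigma^2,\qquad\text{or}\qquad M\le e^{c/\sigma^2}\log d,\qquad\text{or}\qquad\varepsilon\ge e^{-c/\sigma^2}.$$

*Part (a) holds, with a suitable $K$, for all $\delta,\gamma\in(0,1)$ and all $\sigma\le1/2$.*

**Proof.** (a) There are at most $d^{2q+1}$ nonempty sets $S$, each with at most $k^{(2q+1)L_0}$ possible outcomes. Apply Hoeffding's inequality to every event for every $S$. With probability at least $0.9$, all empirical laws are within $\varepsilon_0/8$ of the true ones, provided that

$$M\ge32\,\varepsilon_0^{-2}\big(k^{(2q+1)L_0}+(2q+1)\log d+\log10\big).$$

For large $K$ this condition holds, as do $L\ge L_0$ and $\varepsilon\le\varepsilon_0/8$. The true graph then qualifies in Step 3. If a second graph qualified, two models for different graphs would be within $\varepsilon_0/2$ on every $S$, contrary to Theorem 2.

(b) Apply Theorem 1 to a single edge, with the two-variable $P_0$ given after its proof. Any further variables can be made isolated, with the same module laws under both hypotheses.

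If $L\le c/\sigma^2$, Theorem 1(a) gives identical data laws for the two directions. If $\varepsilon\ge e^{-c/\sigma^2}$, the model $\Lambda'$ of Theorem 1(b) is $\varepsilon$-confounded for both directions. In either case, no estimator succeeds with probability above $1/2$ under both hypotheses.

For the number of domains, take $\lfloor d/2\rfloor$ disjoint, independent pairs of variables. Orient each pair by a fair coin, using $\Lambda$ or $\Lambda'$ from Theorem 1(b). Let $\varepsilon_1$ be the mixture weight there, which is at most $1/2$ for small $\sigma$. Reveal the distributions $P_C$ themselves to the estimator.

Since $\Lambda'^{\otimes M}\ge(1-\varepsilon_1)^M\Lambda^{\otimes M}$, the Bayes error for one pair is at least $\frac12(1-\varepsilon_1)^M$. The posterior factorizes over the pairs. The probability of orienting all of them correctly is therefore at most

$$\Big(1-\tfrac12(1-\varepsilon_1)^M\Big)^{\lfloor d/2\rfloor}\le\exp\Big(-\frac d6(1-\varepsilon_1)^M\Big).$$

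For this to reach $0.9$ we need $(1-\varepsilon_1)^M<1/d$, and hence $M>(\log d)/(2\varepsilon_1)$. Decreasing $c$ and $\sigma_0$ completes the proof. ∎

## 5 A Toy Example for the Original Score

Theorem 3 limits the confounding that any rule can tolerate. The rule of [1] does not reach even this limit. With $\bar P=\mathbb EP_C$ denoting the pooled distribution, its population score is

$$\Delta_{X\to Y}=\sum_{x,y}\bar P(x,y)\log\frac{\bar P(y\mid x)}{\mathbb E\,P_C(y\mid x)}.$$

The rule chooses the direction with the smaller score. The score is nonnegative, and it vanishes exactly when the pooled and averaged conditionals agree.

**Proposition 4.** *Let $k=2$, $\delta=1/8$, $\gamma=1/2$ and $\sigma=1/16$. For every sufficiently small $\varepsilon>0$, some $\varepsilon$-confounded model for $X\to Y$ has $\Delta_{Y\to X}=0<\Delta_{X\to Y}$.*

**Proof.** Let $X,Y\in\{-1,1\}$. Within domain $C$, set

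$$\mathbb E[X\mid C]=x=S_1/4,\qquad \mathbb E[Y\mid X,C]=y+X/2,\qquad y=bS_2,$$

where $b\in[1/8,1/4]$ and $S_1,S_2$ are fair signs. With probability $1-\varepsilon$ the signs are independent. Otherwise a confounder sets both to one fair sign. At $\varepsilon=0$, conditions (A1)–(A4) hold with the stated constants.

The pooled mean of $Y$ given $X=1$ is $1/2+\varepsilon b/4$, while the average of the within-domain means is $1/2$. Thus $\Delta_{X\to Y}>0$ for $\varepsilon>0$.

In the reverse direction, Bayes' rule and symmetry under reversing all signs show that $\Delta_{Y\to X}=0$ exactly when

$$\mathbb E\,\frac{1/2+x(1+y)}{1+y+x/2}=\frac12+\frac{\varepsilon b}4.$$

At $\varepsilon=0$ the left side equals

$$\frac{15}{32}\,\mathbb E\,\frac{1+y}{(1+y)^2-1/64}.$$

This is $31/64<1/2$ at $b=1/8$ and $118/231>1/2$ at $b=1/4$. The sign change persists for small $\varepsilon$, so some $b$ in between gives equality. ∎

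The conjecture of [1] therefore fails if weak confounding means a bound depending only on positivity, edge strength and the size of the changes. For small $\varepsilon$, Algorithm 1 orients these same examples correctly, given enough data.

## 6 Conclusion

For categorical models with bounded in-degree that satisfy (A1)–(A4), independent changes determine the whole causal graph without faithfulness. In the worst case, small changes of size $\sigma$ require $\Theta(\sigma^{-2})$ observations in each of $e^{\Theta(\sigma^{-2})}\log d$ domains. The tolerable confounding is $e^{-\Theta(\sigma^{-2})}$. Individual models can be much easier, but any guarantee polynomial in $1/\sigma$ needs an assumption that excludes the nearly Dirichlet changes of Section 3.

Several questions remain. First, our upper and lower constants are far apart, and their true dependence on $k$, $q$, $\delta$ and $\gamma$ is unknown. Second, the upper bound uses finite alphabets and full-rank edges, and it is not clear what should replace these for continuous variables. Third, our domains are drawn independently, so modules that drift gradually over time need a separate analysis.
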